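# A Short Convergence Proof for an Augmented Lagrangian Decomposition Method in Chance-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai, Sun and Zheng proposed an augmented Lagrangian decomposition method for joint chance-constrained problems with finitely many scenarios. Their main theorem states that if the multipliers are bounded and their increments are square summable, then every accumulation point is first-order stationary in the sense of Clarke. We give a short elementary proof. It passes to the limit in the subproblems themselves and then perturbs one entry of the auxiliary variable at a time. It uses no multiplier rule, no nonsmooth chain rule, and no formula for the generalized gradient of an order statistic. We retain smooth data, a compact convex deterministic set, exactly solved subproblems, a strictly convex proximal kernel, and square summability. Bounded multipliers, equal probabilities and affine constraints are not needed. The original statement contains an off-by-one index in the order statistic that represents the chance constraint. We correct it and show by example that the correction is necessary.

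**Key words:** chance constraint; finite discrete distribution; alternating direction method of multipliers; Clarke generalized gradient; first-order stationary point

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad \text{s.t. }\ \mathbb P\{g(x,\xi)\ge 0\}\ge 1-\alpha,\quad x\in X, \tag{P}$$

where $g=(g_1,\dots,g_m)$, $\xi$ is a random vector, $\alpha\in[0,1)$, and $X\subset\Re^n$ is nonempty, compact and convex. We make two standing assumptions.

(A1) The vector $\xi$ takes finitely many values $\xi^1,\dots,\xi^N$, with probabilities $p_1,\dots,p_N$.

(A2) The functions $f$ and $g_{ij}:=g_j(\cdot,\xi^i)$ are continuously differentiable on $\Re^n$.

Chance constraints go back to Charnes et al. (1958). Under (A1), problem (P) has a mixed-integer formulation (Ruszczyński 2002), and much work has gone into local methods and their optimality conditions. Adam and Branda (2016) use a formulation with complementarity constraints. Zhou et al. (2022) compute tangent and normal cones of the set defined by a bound on the number of violated scenarios. Wang et al. (2023) and Li et al. (2026) write the constraint as a difference of convex functions and analyze algorithms based on that representation.

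Bai et al. (2021), whose method first appeared in Bai et al. (2012), alternate between a continuous subproblem and a knapsack subproblem. Their Theorem 1 asserts that accumulation points are first-order stationary when the $g_{ij}$ are affine, the probabilities are equal, the multipliers are bounded, and the multiplier increments are square summable. We know of no simpler proof of that theorem than theirs, and our aim is to give one.

Our contributions are the following.

- We prove the theorem by one telescoping sum and one coordinate perturbation. From nonsmooth analysis we use only the definition of the generalized gradient and the fact that it is nonempty.
- Of the four hypotheses just listed, we need only square summability. If $f$ is also convex and the $g_{ij}$ are concave, the same argument shows that accumulation points are local minimizers.
- We correct an index. With equal probabilities and $K=\lfloor N\alpha\rfloor$, the chance constraint concerns the $(K+1)$st smallest scenario value, whereas Bai et al. (2021) write the $K$th. With their index the statement is false (Example 1).

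The two proofs differ in three respects. First, the original estimates the steps through strong convexity and a variational inequality, while we only compare objective values. Second, the original applies a nonsmooth multiplier rule at every iteration, bounds the resulting multipliers and generalized gradients, and takes limits of set-valued mappings. We take the limit first, which requires only continuity. Third, the original returns to the variable $x$ through a chain rule used as an equality, which can fail (Example 2). We verify the definition of the generalized gradient directly.

Several ingredients are borrowed. Telescoping the augmented Lagrangian under square summability is the idea of Lemma 2 in Bai et al. (2021); see also Wen et al. (2013). Li and Pong (2015) bound such a sum using only the existence of an accumulation point. Their convergence theorem requires a surjective linear coupling map, so it does not apply here. Taking limits in the defining inequalities of the subproblems is classical for block coordinate descent (Bertsekas 1999). Our coordinate perturbation parallels the result of Beck and Eldar (2013) that $L$-stationary points of sparse problems are basic feasible, and it yields information similar to the normal cone formulas of Zhou et al. (2022). Finally, it is a standard fact that a smooth function touching a Lipschitz function from above supplies a generalized gradient. We prove each of these steps where it is used.

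Section 2 sets up the subproblems. Section 3 states the method and proves the theorem. Section 4 gives the two examples, and Section 5 concludes.

## 2. Decomposition Formulation and Subproblems

Let $G(x)=(g_{ij}(x))\in\Re^{N\times m}$. Matrices carry the Euclidean inner product and norm, and inequalities between them are entrywise. For $T\subset\{1,\dots,N\}$ put $p(T)=\sum_{i\in T}p_i$. The set of scenarios violated by $y\in\Re^{N\times m}$ is

$$V(y)=\{i\mid y_{ij}<0\text{ for some }j\}.$$

Fix lower bounds $d_{ij}\in[-\infty,0]$ such that $g_{ij}\ge d_{ij}$ on $X$, and define

$$Y=\{y\in\Re^{N\times m}\mid y\ge d,\ \ p(V(y))\le\alpha\}. \tag{1}$$

A point $x\in X$ is feasible for (P) exactly when $G(x)\in Y$. The set $Y$ is closed, being a finite union of polyhedra. Increasing an entry of a point of $Y$ gives another point of $Y$.

Bai et al. (2021) take $d$ finite and work with pairs $(y,z)$ such that $z\in\{0,1\}^N$, $\sum_i p_iz_i\le\alpha$, and $y_{ij}\ge z_id_{ij}$. The matrices $y$ that occur in such pairs form exactly $Y$. Indeed, any such pair has $y\ge d$ and $z_i=1$ on $V(y)$, and conversely one may take $z$ to be the indicator of $V(y)$. Since $z$ does not enter the objective, we omit it.

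For $\rho>0$, the augmented Lagrangian of the constraint $y=G(x)$ is

$$\mathcal L(x,y,\lambda)=f(x)+\langle\lambda,y-G(x)\rangle+\frac\rho2\|y-G(x)\|^2 .$$

Let $\phi$ be continuously differentiable on $\Re^n$ and strictly convex on $X$. Its Bregman distance

$$D(x,x')=\phi(x)-\phi(x')-\nabla\phi(x')^T(x-x')$$

is continuous, vanishes when $x=x'$, and is positive for distinct $x,x'\in X$. The two subproblems are

$$\min_{y\in Y}\ \mathcal L(\bar x,y,\bar\lambda), \tag{2}$$

$$\min_{x\in X}\ \mathcal L(x,\bar y,\bar\lambda)+D(x,\bar x). \tag{3}$$

Both have solutions, since (2) is the projection of $G(\bar x)-\bar\lambda/\rho$ onto a nonempty closed set and $X$ is compact.

## 3. The Method and Its Convergence

The convergence theorem concerns the infinite sequence of iterates, so we state the method without its stopping test.

**Algorithm 1** (Bai et al. 2021).

*Step 0.* Choose $\rho>0$, $\kappa>0$, $\phi$, $x^0\in X$ and $\lambda^0$. Set $k=1$.

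*Step 1.* Let $y^k$ be a global solution of (2) with $(\bar x,\bar\lambda)=(x^{k-1},\lambda^{k-1})$.

*Step 2.* Let $x^k$ be a global solution of (3) with $(\bar x,\bar y,\bar\lambda)=(x^{k-1},y^k,\lambda^{k-1})$.

*Step 3.* Put

$$\lambda^k=\lambda^{k-1}+\kappa\rho\,[y^k-G(x^k)], \tag{4}$$

increase $k$ by one, and return to Step 1.

To state the optimality conditions, define

$$s_i(x)=\min_j g_{ij}(x),\qquad \chi(x)=\min_{T:\ p(T)>\alpha}\ \max_{i\in T}\ s_i(x). \tag{5}$$

We have $\chi(x)<0$ exactly when $V(G(x))$ contains a set $T$ with $p(T)>\alpha$. The chance constraint is therefore $\chi(x)\ge0$. If $p_i=1/N$, then $p(T)>\alpha$ means $|T|\ge K+1$, so $\chi(x)$ is the $(K+1)$st smallest of the numbers $s_i(x)$.

The function $\chi$ is locally Lipschitz, because it is built from continuously differentiable functions by finite maxima and minima. Its generalized gradient is

$$\partial\chi(x)=\{\zeta\mid \zeta^Tv\le\chi^\circ(x;v)\ \text{ for all }v\},\qquad \chi^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{\chi(x'+tv)-\chi(x')}{t}.$$

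This set is convex by its definition, and it is nonempty for every locally Lipschitz function (Clarke 1983, Proposition 2.1.2).

Let $\mathcal N_X(x)=\{u\mid u^T(x'-x)\le0\text{ for all }x'\in X\}$. This is a convex cone, and it contains $-\nabla h(x)$ whenever $x$ minimizes a differentiable function $h$ over $X$. A point $x^*\in X$ is *first-order stationary* if, for some $\pi^*\ge0$,

$$0\in\nabla f(x^*)-\pi^*\partial\chi(x^*)+\mathcal N_X(x^*),\qquad \pi^*\chi(x^*)=0. \tag{6}$$

These are conditions (19)–(20) of Bai et al. (2021), with the index in $\chi$ corrected.

**Theorem 1.** *Let (A1) and (A2) hold, and let the sequence $\{(x^k,y^k,\lambda^k)\}$ generated by Algorithm 1 satisfy*

$$\sum_{k=1}^\infty\|\lambda^k-\lambda^{k-1}\|^2<\infty. \tag{7}$$

*Then, for every accumulation point $(x^*,y^*,\lambda^*)$ of the sequence, $x^*$ is feasible for (P) and satisfies (6) for some $\pi^*\ge0$.*

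We make two remarks before the proof. First, bounded multipliers guarantee that accumulation points exist, by (4) and the compactness of $X$, but they play no other role. Second, the index could be repaired in another way. For equal probabilities and $K\ge1$, one could keep the $K$th smallest value in $\chi$ and replace (2) by subproblem (31) of Bai et al. (2021), which allows $K-1$ violations and has no lower bounds. Theorem 1 covers that reading as well: take $\alpha=(K-1)/N$ and $d_{ij}=-\infty$.

The proof rests on one lemma.

**Lemma 1.** *In the setting of Theorem 1, $x^*\in X$, $y^*=G(x^*)\in Y$, and*

$$\langle\lambda^*,y-y^*\rangle+\frac\rho2\|y-y^*\|^2\ge0\quad\text{for all }y\in Y, \tag{8}$$

$$0\in\nabla f(x^*)-\sum_{i,j}\lambda^*_{ij}\nabla g_{ij}(x^*)+\mathcal N_X(x^*). \tag{9}$$

*Proof.* Let the iterates converge to $(x^*,y^*,\lambda^*)$ along an index set $\mathcal I$. The sets $X$ and $Y$ are closed, and $y^k-G(x^k)\to0$ by (4) and (7). Hence $x^*\in X$ and $y^*=G(x^*)\in Y$.

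Write $\mathcal L_k=\mathcal L(x^k,y^k,\lambda^k)$ and $\varepsilon_k=\|\lambda^k-\lambda^{k-1}\|^2/(\kappa\rho)$. By (4), $\mathcal L(x^k,y^k,\lambda^{k-1})=\mathcal L_k-\varepsilon_k$. For $k\ge2$, comparing $x^k$ with $x^{k-1}$ in Step 2 and $y^k$ with $y^{k-1}$ in Step 1 gives

$$\mathcal L_k-\varepsilon_k+D(x^k,x^{k-1})\le\mathcal L(x^{k-1},y^k,\lambda^{k-1})\le\mathcal L_{k-1}.$$

Summing, we obtain

$$\sum_{k=2}^{l}D(x^k,x^{k-1})\le\mathcal L_1-\mathcal L_l+\sum_{k=2}^\infty\varepsilon_k .$$

The right side is bounded for $l\in\mathcal I$, so $D(x^k,x^{k-1})\to0$. Since $D$ is continuous on the compact set $X\times X$ and positive off the diagonal, $x^k-x^{k-1}\to0$.

Thus $(x^{k-1},\lambda^{k-1})\to(x^*,\lambda^*)$ along $\mathcal I$ as well. Taking limits in the inequalities that define $y^k$ and $x^k$ as minimizers, we find, for all $y\in Y$ and $x\in X$,

$$\mathcal L(x^*,y^*,\lambda^*)\le\mathcal L(x^*,y,\lambda^*),\qquad \mathcal L(x^*,y^*,\lambda^*)\le\mathcal L(x,y^*,\lambda^*)+D(x,x^*).$$

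Because $y^*=G(x^*)$, the first inequality is (8). The second says that $x^*$ minimizes its right side over $X$. The penalty term and $D(\cdot,x^*)$ both have zero gradient at $x^*$, so (9) follows. □

*Proof of Theorem 1.* By Lemma 1, $x^*$ is feasible, so $\chi(x^*)\ge0$.

Fix a pair $(i,j)$ with $\lambda^*_{ij}\ne0$. Let $y(t)$ be $y^*$ with its $(i,j)$ entry replaced by $y^*_{ij}-t\lambda^*_{ij}$. At $y=y(t)$, the left side of (8) equals $-t(1-\rho t/2)(\lambda^*_{ij})^2$. Therefore

$$y(t)\notin Y\quad\text{for }0<t<2/\rho .$$

Increasing an entry cannot take us out of $Y$, so $\lambda^*_{ij}>0$. There are two cases, according to which condition in (1) prevents the entry from decreasing.

*Case 1: $y^*_{ij}=d_{ij}$.* Then $x^*$ minimizes $g_{ij}$ over $X$, so $-\nabla g_{ij}(x^*)\in\mathcal N_X(x^*)$.

*Case 2: $y^*_{ij}>d_{ij}$.* For all small $t>0$ we have $y(t)\ge d$, and hence $p(V(y(t)))>\alpha\ge p(V(y^*))$. Only the entry $(i,j)$ has changed. It follows that the set $T=V(y^*)\cup\{i\}$ has $p(T)>\alpha$, and that $y^*_{ij}\ge0>y^*_{ij}-t\lambda^*_{ij}$. Letting $t\downarrow0$ gives $g_{ij}(x^*)=y^*_{ij}=0$.

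Each $l\in V(y^*)$ thus satisfies $s_l(x^*)<0=g_{ij}(x^*)$, while $s_i\le g_{ij}$ everywhere. By (5) and continuity,

$$\chi(x)\le\max_{l\in T}s_l(x)\le g_{ij}(x)\quad\text{for all }x\text{ near }x^*. \tag{10}$$

In particular, $\chi(x^*)=g_{ij}(x^*)=0$. Taking $x'=x^*-tv$ in the definition of $\chi^\circ$, we get for every $v$

$$\chi^\circ(x^*;v)\ge\limsup_{t\downarrow0}\frac{\chi(x^*)-\chi(x^*-tv)}{t}\ge\lim_{t\downarrow0}\frac{g_{ij}(x^*)-g_{ij}(x^*-tv)}{t}=\nabla g_{ij}(x^*)^Tv .$$

That is, $\nabla g_{ij}(x^*)\in\partial\chi(x^*)$.

Now let $\pi^*$ be the sum of $\lambda^*_{ij}$ over the pairs in Case 2. In (9), the terms from Case 1 are absorbed into the convex cone $\mathcal N_X(x^*)$. The terms from Case 2 add up to an element of $-\pi^*\partial\chi(x^*)$, because $\partial\chi(x^*)$ is nonempty and convex. Finally, $\chi(x^*)=0$ if Case 2 occurs, and $\pi^*=0$ if it does not. This proves (6). □

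For convex data the proof gives more. Lu and Zhang (2013) obtain a conclusion of the same kind for sparsity constraints.

**Corollary 1.** *In the setting of Theorem 1, suppose that $f$ is convex and every $g_{ij}$ is concave. Then $x^*$ is a local minimizer of (P).*

*Proof.* Let $x$ be feasible and near $x^*$. Then $g_{ij}(x)\ge g_{ij}(x^*)$ whenever $\lambda^*_{ij}\ne0$. This is immediate in Case 1, and in Case 2 it follows from (10) and $\chi(x)\ge0$. Since $\lambda^*\ge0$, the function $f-\sum_{i,j}\lambda^*_{ij}g_{ij}$ is convex, and by (9) it attains its minimum over $X$ at $x^*$. Hence

$$f(x)-f(x^*)\ge\sum_{i,j}\lambda^*_{ij}\,[g_{ij}(x)-g_{ij}(x^*)]\ge0. \qquad\square$$

## 4. Two Examples

The examples explain our two departures from the original treatment. Neither is used in the proof. In both, $n=m=1$, $N=3$ and $p_i=\alpha=1/3$, so $K=1$ and $\chi$ is the median of the entries of $G$.

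### 4.1. The index of the order statistic

**Example 1.** Let $f(x)=x$, $X=[-1,1]$, $G(x)=(x-2,\,x,\,x+2)$ and $d=(-3,-1,0)$. The feasible set of (P) is $[0,1]$. Run Algorithm 1 with $\rho=\kappa=1$, $\phi(x)=x^2/2$, $x^0=0$ and $\lambda^0=(0,1,0)$.

Step 1 projects $(-2,-1,2)$ onto $Y$. A point of $Y$ has a nonnegative first or second entry, so the projection is $y^1=(-2,0,2)=G(0)$. Step 2 minimizes $2x^2$, which gives $x^1=0$ and then $\lambda^1=\lambda^0$. The sequence is therefore constant, and all hypotheses of Theorem 1 in Bai et al. (2021) hold. Its limit $x^*=0$ is the global minimizer of (P).

The $K$th smallest entry of $G(x)$ is $x-2$, which does not vanish at $x^*$. If this function were used as $\chi$, complementarity would force $\pi^*=0$, and the inclusion in (6) would read $0=1$. With the $(K+1)$st smallest entry, $\chi(x)=x$ and (6) holds with $\pi^*=1$.

### 4.2. The chain rule

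**Example 2.** Let $G(x)=(x,2x,3x)$. Then $\chi(x)=2x$ and $\partial\chi(0)=\{2\}$. The median vanishes on each coordinate axis of $\Re^3$, so its partial generalized gradients at the origin are all $\{0\}$. Formula (18) of Bai et al. (2021) would therefore give $\partial\chi(0)=\{0\}$.

Using the full generalized gradient of the median does not restore equality. That set is the convex hull of the three unit vectors, and its image under the derivative of $G$ is $[1,3]$. Thus a generalized gradient in the variable $y$ need not map to an element of $\partial\chi$. Inequality (10) is what makes the passage from $y$ to $x$ valid in our proof.

## 5. Conclusions

We have given an elementary proof that, under (A1), (A2) and the summability condition (7), accumulation points of Algorithm 1 are feasible and first-order stationary. This establishes the theorem of Bai et al. (2021), with its index corrected, under fewer hypotheses. The proof shows that each nonzero limiting multiplier belongs to a function $g_{ij}$ that either attains its minimum over $X$ at $x^*$ or touches $\chi$ from above there. As in the original theorem, condition (7) is an assumption on the iterates, and we do not address when it holds.

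## References

Adam L, Branda M (2016) Nonlinear chance constrained problems: Optimality conditions, regularization and solvers. *Journal of Optimization Theory and Applications* 170:419–436.

Bai X, Sun J, Sun X, Zheng X (2012) An alternating direction method for chance-constrained optimization problems with discrete distributions. Preprint, Optimization Online.

Bai X, Sun J, Zheng X (2021) An augmented Lagrangian decomposition method for chance-constrained optimization problems. *INFORMS Journal on Computing* 33:1056–1069. Statements and equation numbers are cited from the authors' manuscript.

Beck A, Eldar Y (2013) Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization* 23:1480–1509.

Bertsekas D (1999) *Nonlinear Programming*, 2nd ed. (Belmont, MA: Athena Scientific).

Charnes A, Cooper W, Symonds G (1958) Cost horizons and certainty equivalents: An approach to stochastic programming of heating oil. *Management Science* 4:235–263.

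Clarke F (1983) *Optimization and Nonsmooth Analysis* (New York: Wiley).

Li G, Pong TK (2015) Global convergence of splitting methods for nonconvex composite optimization. *SIAM Journal on Optimization* 25:2434–2460.

Li Z, Jiang N, Jiang R (2026) Solving chance constrained programs via a penalty based difference of convex approach. Preprint, arXiv:2603.13129.

Lu Z, Zhang Y (2013) Sparse approximation via penalty decomposition methods. *SIAM Journal on Optimization* 23:2448–2478.

Ruszczyński A (2002) Probabilistic programming with discrete distributions and precedence constrained knapsack polyhedra. *Mathematical Programming* 93:195–215.

Wang P, Jiang R, Kong Q, Balzano L (2023) A proximal DC algorithm for sample average approximation of chance constrained programming. Preprint, arXiv:2301.00423.

Wen Z, Peng X, Liu X, Sun X, Bai X (2013) Asset allocation under the Basel Accord risk measures. Preprint, Optimization Online.

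Zhou S, Pan L, Xiu N, Li GY (2022) 0/1 constrained optimization solving sample average approximation for chance constrained programming. Preprint, arXiv:2210.11889.
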